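# A Short Proof of the Error Rate Bounds in Crowdsourcing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Zhou bounded the error rate of every hyperplane labeling rule under the Dawid-Skene model. We give a short, self-contained proof of their main theorem with the same hypotheses and constants. It uses one derivative, the inequality $1+x\le e^x$, independence, and one application of Markov's inequality. It also gives a better exponent when labels are missing. The same lemma proves a stronger form of their guarantee for one-step weighted majority voting, without martingales. Finally, we prove their bounds in expectation, after correcting one constant that is false as stated.

## 1. Introduction

A crowdsourcing system collects several unreliable labels for each item and combines them into one prediction. The usual model for the labels is due to Dawid and Skene [4]: workers answer independently, each with an accuracy that may depend on the true class. The basic question is how often a given combination rule is wrong.

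Karger, Oh and Shah [8] studied this question for majority voting and for an iterative algorithm. Ho, Jabbari and Vaughan [6] bounded the mean error of weighted voting. Li, Yu and Zhou [10] treated all hyperplane rules, for any finite numbers of workers and items. Their main theorem bounds the tails of the error rate with a relative entropy exponent. They also analyzed a rule whose weights are learned from the labels, using martingale concentration. Li and Yu [9] extended the work to several classes.

The simplest earlier proof of the main theorem that we know chains two theorems of Hoeffding [7]. Written out, it has three parts.

1. Hoeffding's inequality bounds the error probability of each item. This takes a chord bound, a second-order Taylor estimate of a log-moment generating function, and an optimized Markov inequality.
2. The Chernoff-Hoeffding inequality bounds the number of errors. This takes a second optimized Markov inequality, and the AM-GM inequality to handle unequal error probabilities.
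3. Monotonicity of relative entropy lets one replace the average error probability by its bound.

Our proof also uses exponential moments, but needs fewer steps and cites neither theorem. One pointwise inequality replaces the analysis in the first part. One affine function replaces the other two parts, and the error probabilities of single items never appear. For one-step weighted majority voting the change is larger: conditioning on one item replaces the martingale argument, and a single exponential moment controls the bias of the learned weights.

The ingredients have the following sources. The pointwise inequality is Delyon's [5, Proposition 12]; see also Bercu and Touati [1, Lemma A.1]. They apply it to centered martingale increments. We apply it to the *uncentered* labels, where it gives exactly Hoeffding's constant, as $\frac16+\frac13=\frac12$. The affine function interpolates the Bernoulli likelihood ratio behind the bounds of Chernoff [3] and Hoeffding [7]. Products of such functions are familiar from betting arguments [11]. Our use of Hölder's inequality is the standard way to add dependent sub-Gaussian variables [2].

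## 2. Problem setting and notation

There are $M$ workers and $N$ items. Item $j$ has true label $y_j\in\{\pm1\}$. Worker $i$ reports $Z_{ij}\in\{\pm1,0\}$, where $0$ means that no label was given.

**Dawid-Skene model.** Given $y=(y_j)$, the entries $Z_{ij}$ are independent, and $Z_{ij}\ne0$ with probability $q_{ij}$. A nonzero entry is correct with probability $p_i^+$ if $y_j=1$, and with probability $p_i^-$ if $y_j=-1$.

**Symmetric model.** This is the case $p_i^+=p_i^-=w_i$. We write $\bar w=\frac1M\sum_i w_i$.

The error rate of predictions $\hat y_1,\dots,\hat y_N$ is
$$R=\frac1N\sum_{j=1}^N \mathbb I(\hat y_j\ne y_j),$$
and $\mathbb ER$ is the mean error rate. Throughout, $\|\cdot\|$ is the Euclidean norm.

Section 3 states the bounds for hyperplane rules, and Section 4 treats learned weights. Complete proofs are in Supplement A below, where A.1 and A.2 make up the whole proof of the main theorem.

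*Note on the source.* In the text of [10] available to us, several formulas are unexpanded macros and the supplement is absent. We have restored those formulas from memory and checked them for consistency with the surrounding conditions, corollaries and remarks in [9, 10]. None of our proofs relies on either paper.

## 3. Error rate bounds

### 3.1. Bounds in high probability

Fix $v\in\mathbb R^M\setminus\{0\}$ and $a\in\mathbb R$. The *hyperplane rule* predicts
$$\hat y_j=\operatorname{sign}\Big(\sum_i v_iZ_{ij}+a\Big),$$
with ties broken arbitrarily. Following [10], put
$$E_j^\pm=\sum_i q_{ij}v_i(2p_i^\pm-1)\pm a,\qquad
t_1=\min_j\frac{E_j^+\wedge E_j^-}{\|v\|},\qquad
t_2=\max_j\frac{E_j^+\vee E_j^-}{\|v\|},$$
$$\phi(x)=e^{-x^2/2},\qquad D(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}.$$

The main theorem of [10] is the following.

**Theorem 1.** *For any sampling probabilities $(q_{ij})$ and any $\epsilon\in(0,1)$:*

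1. *if $t_1\ge\sqrt{2\ln\frac1\epsilon}$, then $\mathbb P(R\ge\epsilon)\le e^{-ND(\epsilon\|\phi(t_1))}$;*
2. *if $t_2\le-\sqrt{2\ln\frac1{1-\epsilon}}$, then $\mathbb P(R\le\epsilon)\le e^{-ND(\epsilon\|1-\phi(t_2))}$.*

**Remark.** Both events include the case $R=\epsilon$. In particular, part (1) gives $\mathbb P(R\le\epsilon)\ge1-e^{-ND(\epsilon\|\phi(t_1))}$.

To prescribe a confidence level $1-\delta$, as in the second theorem of [10], let $H(\epsilon)=-\epsilon\ln\epsilon-(1-\epsilon)\ln(1-\epsilon)$ and
$$C(\epsilon,\delta)=1+\exp\Big(\frac{H(\epsilon)+N^{-1}\ln(1/\delta)}{\epsilon}\Big).$$

**Corollary 2.** *Let $\epsilon,\delta\in(0,1)$.*

1. *If $t_1\ge\sqrt{2\ln C(\epsilon,\delta)}$, then $\mathbb P(R\ge\epsilon)\le\delta$.*
2. *If $t_2\le-\sqrt{2\ln C(1-\epsilon,\delta)}$, then $\mathbb P(R\le\epsilon)\le\delta$.*

Our proof gives more when labels are missing. Define
$$s^2=\max_j\frac{\sum_i v_i^2q_{ij}}{\|v\|^2},\qquad \kappa=\frac{1+2s^2}{3}\in\Big[\frac13,1\Big].$$

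**Corollary 3.** *Theorem 1 and Corollary 2 remain true with $t_1,t_2$ replaced by $t_1/\sqrt\kappa,\ t_2/\sqrt\kappa$.*

**Remark.** Take majority voting ($v_i=1$, $a=0$) in the symmetric model with $q_{ij}=q$. Corollary 3 replaces $\phi(t_1)=e^{-2Mq^2(\bar w-1/2)^2}$ by $e^{-6Mq^2(\bar w-1/2)^2/(1+2q)}$.

### 3.2. Bounds in expectation

Let
$$c=\frac{\|v\|_\infty}{\|v\|},\qquad
\sigma^2=\max_{j,\pm}\frac{\sum_i v_i^2q_{ij}\big(1-q_{ij}(2p_i^\pm-1)^2\big)}{\|v\|^2}.$$

**Theorem 4.** *Let $(V,b)$ be either $(s^2,c)$ or $(\sigma^2,2c)$. For $t\ge0$ put*
$$\Psi(t)=\min\Big\{e^{-t^2/2},\ \exp\Big(-\frac{t^2}{2(V+bt/3)}\Big)\Big\},$$
*with $\Psi(0)=1$.*

1. *If $t_1\ge0$, then $\mathbb ER\le\Psi(t_1)$.*
2. *If $t_2\le0$, then $\mathbb ER\ge1-\Psi(-t_2)$.*

**Remark.** The pair $(s^2,c)$ is the one used in [9], and in the results of [10] on the symmetric model and the oracle MAP rule. The general theorem in [10, Section 3.2] is stated with the mixed pair $(\sigma^2,c)$. That version is false, even for majority voting, as we show in A.5. The main theorem is not affected.

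## 4. Data-driven weights: one-step weighted majority voting

Assume the symmetric model with every $q_{ij}=1$. Let $\hat y_k^{\rm mv}\in\{\pm1\}$ be the majority vote on item $k$, with ties settled by a fixed label or by independent coins. *One-step weighted majority voting* sets
$$\hat v_i=\frac1N\sum_k Z_{ik}\hat y_k^{\rm mv},\qquad
\hat y_j=\operatorname{sign}\Big(\sum_i\hat v_iZ_{ij}\Big).$$
Thus $\hat v_i=2\hat w_i-1$, where $\hat w_i$ is the rate at which worker $i$ agrees with the majority. The weights depend on $Z$, so Section 3 does not apply. Put
$$\tilde\sigma^2=\frac1M\sum_i\Big(w_i-\frac12\Big)^2,\qquad \eta_0=2e^{-2M(\bar w-1/2)^2}.$$

**Theorem 5.** *If $\bar w\ge\frac12+\sqrt{\frac{\ln2}{2M}}$, then one-step weighted majority voting satisfies*
$$\mathbb ER\le\exp\Big(-\frac{8MN^2\tilde\sigma^4(1-\eta_0)^2}{M(N-1)+(\sqrt M+N-1)^2}\Big).$$

This contains the guarantee of [10, Section 4.3].

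**Corollary 6.** *If $\bar w\ge\frac12+\frac1M+\sqrt{\frac{(M-1)\ln2}{2M^2}}$, then*
$$\mathbb ER\le\exp\Big(-\frac{8MN^2\tilde\sigma^4(1-\eta)^2}{M^2N+(M+N)^2}\Big),
\qquad \eta=2\exp\Big(-\frac{2M^2(\bar w-\frac12-\frac1M)^2}{M-1}\Big).$$

**Remark.** Li, Yu and Zhou observe that their bound deteriorates once $M$ exceeds about $\sqrt N$. For fixed $N$, $\bar w$ and $\tilde\sigma$, the bound of Theorem 5 improves with every additional worker.

## 5. Conclusion

The main theorem of [10] follows from one pointwise inequality and one product with mean at most one. The same inequality gives a better exponent under incomplete sampling. It also handles weights learned from the majority vote, under a weaker hypothesis and with a smaller bound than before.

## Supplement A: Proofs

We condition on $y$ throughout. No bound depends on $y$, so each also holds unconditionally.

### A.1. One lemma

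This is Hoeffding's lemma, derived here from Delyon's inequality.

**Lemma.** *If $U_1,\dots,U_n$ are independent and $|U_i|\le b_i$, then*
$$\mathbb E e^{\sum_iU_i}\le\exp\Big(\sum_i\mathbb EU_i+\frac12\sum_ib_i^2\Big).$$

*Proof.* The function $(1+z+z^2/3)\,e^{z^2/6-z}$ has derivative $\frac{z^3}{9}e^{z^2/6-z}$. Its minimum is therefore $1$, attained at $z=0$. That is,
$$e^z\le e^{z^2/6}\,(1+z+z^2/3)\qquad(z\in\mathbb R).\tag{A.1}$$
Both factors on the right are positive, so
$$\mathbb Ee^{U_i}\le e^{b_i^2/6}\,(1+\mathbb EU_i+b_i^2/3)\le e^{\mathbb EU_i+b_i^2/2}.$$
Multiply over $i$. ∎

### A.2. Proof of Theorem 1

Scale $(v,a)$ so that $\|v\|=1$. The margins $S_j=y_j(\sum_iv_iZ_{ij}+a)$ are independent. The mean of $S_j$ is $E_j^+$ or $E_j^-$, so it lies in $[t_1,t_2]$. By the Lemma,
$$\mathbb Ee^{-\lambda S_j}\le e^{-\lambda\mathbb ES_j+\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{A.2}$$

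(1) Put $p=\phi(t_1)$ and $W_j=e^{-t_1S_j}$. Then $\mathbb EW_j\le p$ by (A.2), and $p\le\epsilon$ by hypothesis. The affine function
$$\ell(x)=\frac{\epsilon}{p}\,x+\frac{1-\epsilon}{1-p}\,(1-x)$$
is therefore nondecreasing, with $\ell(0)>0$ and $\ell(p)=1$. Hence the positive variable $L=\prod_j\ell(W_j)$ has mean
$$\mathbb EL=\prod_j\ell(\mathbb EW_j)\le1.$$
If $R\ge\epsilon$, then at least $N\epsilon$ items have $S_j\le0$, that is, $W_j\ge1$. In that case
$$L\ge\ell(1)^{N\epsilon}\,\ell(0)^{N(1-\epsilon)}=e^{ND(\epsilon\|p)}.$$
Markov's inequality gives (1).

(2) If $R\le\epsilon$, then at least $N(1-\epsilon)$ items have $-S_j\le0$. Apply the same argument to $(-S_j,-t_2,1-\epsilon)$ in place of $(S_j,t_1,\epsilon)$, and use $D(1-\epsilon\|p)=D(\epsilon\|1-p)$. ∎

### A.3. Proofs of Corollaries 2 and 3

*Corollary 2.* With $p=\phi(t_1)$, the hypothesis of (1) gives
$$\epsilon\ln(1/p)\ge H(\epsilon)+N^{-1}\ln(1/\delta).$$
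Since $H(\epsilon)\ge\epsilon\ln(1/\epsilon)$, we have $p\le\epsilon$, and Theorem 1 applies. Moreover,
$$D(\epsilon\|p)\ge\epsilon\ln(1/p)-H(\epsilon)\ge N^{-1}\ln(1/\delta).$$
For (2), use $-t_2$ and $1-\epsilon$ instead. ∎

*Corollary 3.* Keeping the term $z^2/3$ in (A.1) gives
$$\mathbb Ee^{U_i}\le\exp\big(\mathbb EU_i+b_i^2/6+\mathbb EU_i^2/3\big).$$
Since $\mathbb EZ_{ij}^2=q_{ij}$, the term $\lambda^2/2$ in (A.2) improves to $\kappa\lambda^2/2$. Thus $S_j/\sqrt\kappa$ satisfies (A.2), and the proofs above apply to these rescaled margins. ∎

### A.4. Proof of Theorem 4

Keep the notation of A.2. For (1) we may assume $t=t_1>0$. For every $\lambda\ge0$,
$$\mathbb P(\hat y_j\ne y_j)\le\mathbb P(S_j\le0)\le\mathbb Ee^{-\lambda S_j}.$$
Taking $\lambda=t$ in (A.2) gives the first term of $\Psi$.

The second term is Bernstein's bound, which has a similar proof. Let $r(z)=1+z+\frac{z^2}{2(1-z/3)}$ for $z<3$. The derivative of $e^{-z}r(z)$ is $e^{-z}\frac{z^3}{2(3-z)^2}$, so $e^z\le r(z)$.

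Write $S_j$ as a constant plus $\sum_i\xi_i$. For the pair $(s^2,c)$ take $\xi_i=v_iy_jZ_{ij}$, and for the pair $(\sigma^2,2c)$ take its centered version. In both cases $|\xi_i|\le b$ and $\sum_i\mathbb E\xi_i^2\le V$. For $0\le\lambda<3/b$, apply $e^z\le r(z)$ to each $-\lambda\xi_i$, take means, and use $1+x\le e^x$. This gives
$$\mathbb Ee^{-\lambda S_j}\le\exp\Big(-\lambda t+\frac{\lambda^2V}{2(1-\lambda b/3)}\Big).$$
Take $\lambda=t/(V+bt/3)$, or let $\lambda\uparrow3/b$ if $V=0$. Averaging over $j$ proves (1).

For (2), apply the same bounds to $-S_j$, noting that $\mathbb P(\hat y_j=y_j)\le\mathbb P(-S_j\le0)$. ∎

### A.5. The pair $(\sigma^2,c)$ fails

Take majority voting with $M$ even, $q_{ij}=1$ and $w_i=11/12$. Then $t_1=\frac56\sqrt M$, $c=M^{-1/2}$ and $\sigma^2=\frac{11}{36}$. The pair $(\sigma^2,c)$ would give $\mathbb ER\le e^{-25M/42}$.

The rule errs whenever exactly $M/2+1$ workers err. Since $\binom M{M/2+1}\ge\frac12\binom M{M/2}\ge\frac{2^M}{2(M+1)}$,
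$$\mathbb ER\ge\frac1{11}\binom M{M/2+1}\Big(\frac{11}{144}\Big)^{M/2}\ge\frac{(11/36)^{M/2}}{22(M+1)}.$$
But $\frac12\ln\frac{36}{11}<0.593<0.595<\frac{25}{42}$, so the two bounds conflict for large $M$. ∎

### A.6. Proof of Theorem 5

Let
$$m=(2w_i-1)_{i\le M},\qquad \mu=\sum_im_i,\qquad \gamma=\|m\|^2(1-\eta_0).$$
Then $\|m\|^2=4M\tilde\sigma^2\le M$ and $\eta_0=2e^{-\mu^2/(2M)}$. The hypothesis says that $\mu>0$ and $\mu^2/M\ge2\ln2$. In particular $\gamma\ge0$.

Put $X_k=(y_kZ_{ik})_{i\le M}\in\{\pm1\}^M$ and $g_k=y_k\hat y_k^{\rm mv}$. The pairs $(X_k,g_k)$ are independent, and the Lemma gives
$$\mathbb Ee^{\langle x,X_k\rangle}\le e^{\langle x,m\rangle+\|x\|^2/2}\qquad(x\in\mathbb R^M).\tag{A.3}$$
Fix $j$. An error on item $j$ implies $F\le0$, where
$$F=N\langle\hat v,X_j\rangle=Mg_j+\sum_{k\ne j}g_k\langle X_k,X_j\rangle.$$

*The mean of $F$.* Let $\alpha=\mu/M$, and let $\mathbf 1$ be the all-ones vector. Since $g_k=1$ whenever $\langle\mathbf 1,X_k\rangle>0$,
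$$0\le1-g_k\le2e^{-\alpha\langle\mathbf 1,X_k\rangle}.\tag{A.4}$$
By (A.3), $\mathbb Eg_j\ge1-\eta_0$, and so $M\,\mathbb Eg_j\ge\gamma$.

Now let $h=m/\|m\|^2$, so that $\langle h,m\rangle=1$. Using $x\le e^{x-1}$, then (A.4), then (A.3),
$$\mathbb E\big[(1-g_k)\langle h,X_k\rangle\big]
\le2\,\mathbb Ee^{\langle h-\alpha\mathbf 1,X_k\rangle-1}
\le2\exp\Big(-\frac{\mu^2}{2M}+\frac{1/2-\mu^2/M}{\|m\|^2}\Big)\le\eta_0.$$
For $k\ne j$, independence therefore gives $\mathbb E[g_k\langle X_k,X_j\rangle]=\mathbb E[g_k\langle X_k,m\rangle]\ge\gamma$. Hence $\mathbb EF\ge N\gamma$.

*The fluctuation of $F$.* Let $n=N-1$ and $u=\sum_{k\ne j}\mathbb E[g_kX_k]$, so that $\|u\|\le n\sqrt M$. Given $(X_j,g_j)$, the $n$ terms $g_k\langle X_k,X_j\rangle$ are independent and at most $M$ in absolute value. Applying the Lemma conditionally,
$$\mathbb Ee^{-\lambda F}\le e^{\lambda^2nM^2/2}\;\mathbb Ee^{-\lambda(Mg_j+\langle u,X_j\rangle)}.$$
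Put $B=M+n\sqrt M$. By Hölder's inequality, the last expectation is at most
$$\Big(\mathbb Ee^{-\lambda Bg_j}\Big)^{M/B}
\Big(\mathbb Ee^{-\lambda B\langle u,X_j\rangle/(n\sqrt M)}\Big)^{n\sqrt M/B}
\le e^{-\lambda\mathbb EF+\lambda^2B^2/2}.$$
Here we used the Lemma on the first factor, (A.3) on the second, and $\mathbb EF=M\mathbb Eg_j+\langle u,m\rangle$. If $n=0$, the second factor is absent.

With $K=nM^2+B^2$ and $\lambda=N\gamma/K\ge0$, we conclude that
$$\mathbb P(F\le0)\le\mathbb Ee^{-\lambda F}\le e^{-N^2\gamma^2/(2K)}.$$
Substitute $\gamma=4M\tilde\sigma^2(1-\eta_0)$ and $K=M\big(Mn+(\sqrt M+n)^2\big)$, and average over $j$. ∎

### A.7. Proof of Corollary 6

In the notation of A.6, $\eta=2e^{-(\mu-2)^2/(2(M-1))}$. The hypothesis gives $2\le\mu\le M$ and $\eta\le1$. Then $(1-2/\mu)^2\le1-1/M$, so
$$\frac{(\mu-2)^2}{M-1}\le\frac{\mu^2}{M},$$
and hence $\eta_0\le\eta\le1$. Theorem 5 therefore applies. Its exponent has a numerator at least as large as that of Corollary 6, and a denominator at most as large. ∎
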